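# The Largest Randomization Gap Is Attained for Every Norm in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass adversarial classification, randomized classifiers can be more robust than all deterministic ones. With $K$ classes the gap between the two optimal risks is at most $1/2-1/K$. The example known to attain this value cannot occur for the $\ell_\infty$ norm, and the known constructions valid for all $\ell_p$ norms, $p>1$, use at least one dimension per data point. We prove that the value $1/2-1/K$ is attained exactly, for every norm on $\mathbb R^d$, as soon as $d\ge C\log K$. The distribution has polynomially many atoms, and its conflict graph can be required to have any fixed lower bound on its girth. The dimension is optimal up to the constant $C$, for every norm. We also give a formula for the largest gap that a given support allows, whenever this gap exceeds $1/3$.

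## 1 INTRODUCTION

A classifier can defend itself against an adversary by drawing its prediction at random. When all measurable classifiers are allowed, this brings no gain in binary classification (Gnecco Heredia et al., 2023). With three or more classes it can strictly lower the optimal adversarial risk (García Trillos et al., 2023; Dai et al., 2023). The size of the improvement is called the *randomization gap*.

Gnecco Heredia et al. (2025) studied this gap through the conflict hypergraph of the data. They proved that a positive gap requires an odd hole, an odd anti-hole, or a failure of conformality. Their main construction shows that for each $p\in(1,\infty]$ and $\delta>0$, some distribution with a conformal conflict hypergraph has gap at least $1/2-\delta$ under $\ell_p$ attacks. It uses more than $\delta^{-4.4}$ points, and at least as many dimensions as points.

Zhang et al. (2026) then proved that the gap never exceeds $1/2-1/K$. Equality holds for $K$ attack sets that meet in pairs but never in triples. For $K\ge3$ this configuration is not conformal, and it is impossible for $\ell_\infty$ balls, because pairwise intersecting cubes have a common point. This leaves the following question.

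**For which norms, and in which dimensions, does randomization achieve its largest possible advantage?**

We answer it up to a constant factor in the dimension.

**Contribution 1: A characterization of the supports that allow a large gap.** In Section 3 we show that, above the level $1/3$, the largest gap on a given support is determined by a fractional chromatic number. It follows that a gap of $1/2-\delta$ requires dimension at least $\log_3(1/(2\delta))$, whatever the norm. We also show that odd anti-holes alone cannot produce a gap above $1/4$.

**Contribution 2: Extremal distributions for every norm, in optimal dimension.** Our main result, Theorem 4.1, gives a distribution with gap exactly $1/2-1/K$ in every normed space of dimension at least $C\log K$. The table compares the ways of reaching a gap of $1/2-\delta$, where $n$ is the size of the support.

| | Norms | Conformal | Classes | Dimension | Gap proved |
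|---|---|---|---|---|---|
| Gnecco Heredia et al. (2025, §5.1); optimal by Zhang et al. (2026) | $\ell_2$ | no | $\lceil1/\delta\rceil$ | $\lceil1/\delta\rceil$ | $1/2-1/K$ |
| Gnecco Heredia et al. (2025, §5.2) | $\ell_p$, $p>1$ | yes | $O(\sqrt{n/\log n})$ | $\ge n>\delta^{-4.4}$ | $\ge1/2-\delta$ |
| **Theorem 4.1** | **all** | **yes** | $\lceil1/\delta\rceil$ | $O(\log(1/\delta))$ | $1/2-1/K$ |

## 2 PRELIMINARIES

**Notations.** We write $[K]=\{1,\dots,K\}$, always with $K\ge2$. Logarithms are natural unless a base is shown. Data distributions $\mu$ on $\mathbb R^d\times[K]$ have a finite support $S=\{(x_i,y_i)\}_{i\in[n]}$ and a probability vector $\omega$.

**Adversarial classification.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a radius $\epsilon>0$. A randomized classifier $f$ assigns to each $x\in\mathbb R^d$ a probability vector $(f_y(x))_{y\in[K]}$. It is deterministic if all its values lie in $\{0,1\}^K$. Its adversarial risk is
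$$\mathbb E_{(x,y)\sim\mu}\Big[\sup_{\|x'-x\|\le\epsilon}\big(1-f_y(x')\big)\Big].$$
We denote the infimal risks of the two families by $\mathcal R^*_{\rm det}(\mu,\epsilon)$ and $\mathcal R^*_{\rm rand}(\mu,\epsilon)$, and we set $\mathrm{rg}(\mu,\epsilon)=\mathcal R^*_{\rm det}(\mu,\epsilon)-\mathcal R^*_{\rm rand}(\mu,\epsilon)$.

**Conflict hypergraph, conflict graph.** A nonempty set $e\subseteq[n]$ is a hyperedge of the *conflict hypergraph* $H_S$ if its labels are distinct and the closed $\epsilon$-balls around its points have a common point. The hyperedges of size two form the *conflict graph* $G_S$. Thus $i$ and $j$ are adjacent exactly when $y_i\ne y_j$ and $\|x_i-x_j\|\le2\epsilon$. We call $H_S$ *conformal* if every clique of $G_S$ is a hyperedge. This is automatic when $G_S$ has no triangle.

**Packings.** A *fractional packing* is a vector $q\in[0,1]^n$ with $\sum_{i\in e}q_i\le1$ for all hyperedges $e$. Let $\mathrm{FP}(H_S,\omega)$ be the maximum of $\omega^Tq$ over these vectors. Let $\mathrm{IP}(H_S,\omega)$ be the largest $\omega$-weight of an independent set of $G_S$. Then
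$$1-\mathcal R^*_{\rm det}(\mu,\epsilon)=\mathrm{IP}(H_S,\omega),\qquad 1-\mathcal R^*_{\rm rand}(\mu,\epsilon)=\mathrm{FP}(H_S,\omega).\tag{1}$$
See Dai et al. (2023) and Gnecco Heredia et al. (2025, §3). The version for arbitrary measurable attack sets, which covers every norm, is Theorem 3.2 of Zhang et al. (2026). Their Corollary 4.3 gives
$$\mathrm{rg}(\mu,\epsilon)\le\frac12-\frac1K.\tag{2}$$

## 3 LINK BETWEEN FRACTIONAL COLORINGS AND A LARGE RANDOMIZATION GAP

**Graph theoretical terminology.** We write $G[T]$ for an induced subgraph and $\alpha(G)$ for the independence number. The *girth* is the length of a shortest cycle, and is infinite for a forest. An *odd hole* is an induced odd cycle of length at least five, and an *odd anti-hole* is an induced complement of such a cycle. The *fractional chromatic number* $\chi_f(G)$ is the least $r$ for which some random independent set contains each vertex with probability at least $1/r$.

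### 3.1 The largest gap on a given support

Let $\Gamma(S)$ be the supremum of $\mathrm{rg}(\mu,\epsilon)$ over the distributions with support $S$. The structure theorem of Gnecco Heredia et al. (2025, §4) decides when $\Gamma(S)>0$. To measure its size, we define
$$\kappa(S)=\max\{\chi_f(G_S[T]):\ \emptyset\ne T\subseteq[n]\text{ contains no hyperedge of size }3\}.$$

**Theorem 3.1.** *For every norm, every $\epsilon>0$ and every finite support $S$,*
$$\frac12-\frac1{\kappa(S)}\le\Gamma(S)\le\max\Big\{\frac13,\ \frac12-\frac1{\kappa(S)}\Big\}.$$
*In particular, $\Gamma(S)>1/3$ if and only if $\kappa(S)>6$, and in that case $\Gamma(S)=1/2-1/\kappa(S)$.*

The proofs for this section are in Appendix A.

### 3.2 Two obstructions to a large gap

**Corollary 3.2.** *For every norm on $\mathbb R^d$ and any number of classes,*
$$\mathrm{rg}(\mu,\epsilon)\le\frac12-\frac1{2\cdot3^d}.$$

**Corollary 3.3.** *If $H_S$ is conformal and $G_S$ has no odd hole, then $\Gamma(S)\le1/4$.*

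Gnecco Heredia et al. (2025, §5.2) ask whether constructions based on anti-holes can bring the gap close to $1/2$. By Corollary 3.3 this is impossible when anti-holes are the only one of their three structures that is present.

## 4 THE RANDOMIZATION GAP REACHES $1/2-1/K$ FOR EVERY NORM

### 4.1 Extremal distributions in logarithmic dimension

By Corollary 3.2, equality in (2) requires $d\ge\log_3(K/2)$. Up to a constant factor, this is the only requirement.

**Theorem 4.1 (Main theorem).** *For every integer $g\ge3$ there is a constant $C_g$ with the following property. Let $K\ge2$ and $d\ge C_g\log K$. For every norm on $\mathbb R^d$ and every $\epsilon>0$, there is a distribution $\mu$ on $\mathbb R^d\times[K]$ such that:*

*a) $\mathcal R^*_{\rm det}(\mu,\epsilon)=1-1/K$ and $\mathcal R^*_{\rm rand}(\mu,\epsilon)=1/2$, so that $\mathrm{rg}(\mu,\epsilon)=1/2-1/K$;*

*b) the conflict graph has girth greater than $g$, and so the conflict hypergraph is conformal;*

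*c) $\mu$ has at most $K^{C_g}$ atoms, and each class has mass $1/K$.*

On these distributions no deterministic classifier is more robust than a constant prediction, while a randomized classifier is correct half of the time.

The conflict graph is triangle-free, and by a) its chromatic number is $K$. For $K\ge3$ it is therefore not perfect. The bound $K=O(\sqrt{n/\log n})$ also holds, as it does for the chromatic number of every triangle-free graph. Hence Theorem 4.1 contains the theorem of Gnecco Heredia et al. (2025, §5.2).

**Corollary 4.2.** *Fix a norm on $\mathbb R^d$ and $\epsilon>0$. Let $\mathrm{rg}^*$ be the supremum of the gap over all data distributions on $\mathbb R^d\times[K]$. Then, with the absolute constant $C_3$ of Theorem 4.1,*
$$\max\Big\{\frac1K,\ \frac1{2\cdot3^d}\Big\}\le\frac12-\mathrm{rg}^*\le\max\Big\{\frac1K,\ 2e^{-d/C_3}\Big\}.$$

### 4.2 Proof technique

Embedding a prescribed graph can cost many dimensions. We instead sample points from a ball and let the norm determine the graph. The argument has three steps, proved in Appendix B.

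**Large sets contain many close pairs.** Let $B$ be the ball of radius $2\epsilon$. Two independent uniform points of the dilate $LB$ differ by an element of $B$ with probability at most $L^{-d}$. We show that a large subset of $LB$ cannot do much better at avoiding such pairs.

**Lemma 4.3.** *For every $\xi>0$ there are $R,L\ge6$, depending only on $\xi$, with the following property. Let $B\subset\mathbb R^d$ be an origin-symmetric convex body, let $\pi$ be the uniform distribution on $LB$, and let $X,X'\sim\pi$ be independent. Then every Borel set $A\subseteq LB$ satisfies*
$$\mathbb P(X\in A,\ X'\in A,\ X-X'\in B)\ge\tfrac14\,e^{-\xi d}\,L^{-d}\,\pi(A)^R.$$

Applying Cauchy–Schwarz to the translates of $B/2$ would lose a factor $2^{-d}$, which is too much for the next step. We recover this factor by counting only pairs that are nearly antipodal in a translate of $B/2$. Such a pair nearly determines the translate, so it is rarely counted again.

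**A sparse sample has large girth and no large independent set.** Short cycles are exponentially rare for every norm. Since $\xi$ can be taken small, some sampling rate is low enough to avoid most short cycles and high enough to exclude large independent sets.

**Theorem 4.4.** *For every $g\ge3$ there are $\beta\in(0,1)$, $C'$ and $d_0$ with the following property. For every $d\ge d_0$, every norm on $\mathbb R^d$ and every $\epsilon>0$, there is a set of $N$ points, with $e^d\le N\le e^{C'd}$, whose $\epsilon$-balls have an intersection graph of girth greater than $g$ and independence number at most $N^{1-\beta}$.*

**Random labels make a constant classifier exactly optimal.** The last step is purely combinatorial. We pass to an induced subgraph with strong expansion and label its vertices at random. Any independent set of the resulting conflict graph that competes with a whole class is then close to one class. Expansion shows that a small change to a class cannot increase its weight.

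**Lemma 4.5.** *For every $\beta\in(0,1)$ there are $c>0$ and $N_1$ with the following property. Let $G$ be a graph on $N\ge N_1$ vertices with $\alpha(G)\le N^{1-\beta}$, and let $2\le K\le N^c$. Then there are disjoint nonempty vertex sets $V_1,\dots,V_K$ such that*
$$\sum_{y=1}^K\frac{|I_y|}{|V_y|}\le1$$
*whenever $I_y\subseteq V_y$ for all $y$ and no edge joins $I_y$ to $I_{y'}$ for $y\ne y'$.*

## 5 DISCUSSIONS & RELATED WORK

For every norm, the number of classes up to which (2) can be attained grows exponentially with the dimension. Neither a failure of conformality nor a short cycle of conflicts is needed.

**Closely related work.** The fractional packing description goes back to Feige et al. (2018) and Dai et al. (2023). The problem and the theorem that we improve are due to Gnecco Heredia et al. (2025). The bound (2) is due to Zhang et al. (2026), and it parallels Hochbaum's (1983) bound for vertex cover in $K$-colorable graphs. Our Lemma A.1 is the threshold rounding of Zhang et al., with a fractional coloring in place of a random class.

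Bucić and Davies (2023) and Tomon (2026), following work of Kupavskii, construct Euclidean unit distance graphs of large girth and exponential chromatic number. There only pairs at one exact distance are adjacent, whereas in Theorem 4.4 all closer pairs must be adjacent too. Tomon also constructs triangle-free intersection graphs of boxes with small independence ratio. Those boxes have varying shapes, so they are not the balls of one norm.

**Origin of the methods.** Sampling and then deleting short cycles is the method of Erdős (1959). We encode independent sets by small subsets, following the container method of Kleitman and Winston (1982) and Sapozhenko. Tomon (2026) also combines these two tools for geometric graphs.

Lemma 4.3 is an analogue for convex bodies of the same-set hitting inequalities for product spaces of Hązła et al. (2018). Its proof uses Marton's (1986) transportation argument. Bounding the probability of a triangle by the sharp Young inequality follows Arias-de-Reyna et al. (1998). The extremal choice of a subgraph in Lemma 4.5 is a familiar device in work on the Erdős–Hajnal conjecture (see Chudnovsky et al., 2023). The proof of Corollary 3.2 uses random ball carving, as in Charikar et al. (1998).

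**Open problems.** Our construction is probabilistic and its constants are large. It would be interesting to find an explicit construction, and to determine the best exponential rate in Corollary 4.2 for $\ell_2$ or $\ell_\infty$. We do not know whether the constant $1/4$ in Corollary 3.3 is sharp.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3: FRACTIONAL COLORINGS AND A LARGE RANDOMIZATION GAP

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $q$ be a fractional packing of $H_S$, let $a\ge0$, and put $T=\{i:q_i>a\}$. If $r\ge2$ and $\chi_f(G_S[T])\le r$, then every probability vector $\omega$ satisfies*
$$\omega^Tq-\mathrm{IP}(H_S,\omega)\le\max\{a,\ 1/2-1/r\}.$$

*Proof.* Take a random independent set $J\subseteq T$ that contains each $i\in T$ with probability at least $1/r$. Independently, draw $\theta$ uniformly from $[1/2,1]$. Set
$$I=\{i:q_i>\theta\}\cup\{i\in J:q_i>1-\theta\}.$$
Every $i\in I$ has $q_i>1-\theta$. If $i,j\in I$ were adjacent, one of them would lie outside $J$ and have value above $\theta$. This would give $q_i+q_j>1$. Hence $I$ is independent.

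Let $i\in T$. If $q_i\le1/2$, then $\mathbb P(i\in I)\ge2q_i/r$. Otherwise $\mathbb P(i\in I)\ge2q_i-1+2(1-q_i)/r$. In both cases
$$q_i-\mathbb P(i\in I)\le(1-2/r)\min\{q_i,1-q_i\}\le1/2-1/r.$$
For $i\notin T$ the same difference is at most $a$. Average with the weights $\omega_i$ and use $\mathbb E\,\omega(I)\le\mathrm{IP}(H_S,\omega)$. ∎

The case $a=0$, $r=K$ recovers (2).

*Proof of Theorem 3.1.* For any fractional packing $q$, the set $\{i:q_i>1/3\}$ contains no hyperedge of size three. The upper bound follows from (1) and Lemma A.1, with $a=1/3$ and $r=\max\{2,\kappa(S)\}$.

For the lower bound, let $T$ attain $\kappa(S)$. By the minimax theorem, some probability vector $\omega$ supported in $T$ gives every independent set weight at most $1/\kappa(S)$. Nonempty subsets of hyperedges are hyperedges, so each hyperedge meets $T$ in at most two vertices. Thus $\frac12\mathbf 1_T$ is a fractional packing, and
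$$\mathrm{FP}(H_S,\omega)-\mathrm{IP}(H_S,\omega)\ge1/2-1/\kappa(S).$$
Both optima are continuous in $\omega$. Approximating $\omega$ by probability vectors of full support completes the proof. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Since $2\cdot3^d\ge6$, it suffices by Theorem 3.1 to prove $\kappa(S)\le2\cdot3^d$. Let $T$ contain no hyperedge of size three. For any $z\in\mathbb R^d$, the points of $T$ within distance $\epsilon$ of $z$ then carry at most two labels.

Draw $z_1,z_2,\dots$ independently and uniformly from the union of the $3\epsilon$-balls around the points of $T$. Each $z_m$ selects uniformly one of the labels just described, if there is any. For $i\in T$, let $m(i)$ be the first index $m$ with $\|z_m-x_i\|\le3\epsilon$. Put $i$ in $J$ if $\|z_{m(i)}-x_i\|\le\epsilon$ and $z_{m(i)}$ selected $y_i$. The point $z_{m(i)}$ is uniform in the $3\epsilon$-ball around $x_i$, so $\mathbb P(i\in J)\ge3^{-d}/2$.

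Suppose that $i,j\in J$ and $\|x_i-x_j\|\le2\epsilon$. Then $\|z_{m(i)}-x_j\|\le3\epsilon$, so $m(j)\le m(i)$. By symmetry $m(i)=m(j)$, and therefore $y_i=y_j$. Hence $J$ is independent in $G_S$. ∎

*Proof of Corollary 3.3.* Let $q$ be a fractional packing. By conformality, $\{i:q_i>1/4\}$ contains no clique of size four. A graph with no such clique and no odd hole is 4-colorable (Chudnovsky et al., 2010). Apply Lemma A.1 with $a=1/4$ and $r=4$. ∎

## B SUPPLEMENTARY MATERIAL FOR SECTION 4: THE RANDOMIZATION GAP REACHES $1/2-1/K$ FOR EVERY NORM

**Reader's note.** We write $\mathrm{vol}$ for Lebesgue measure, $|x|$ for the Euclidean norm of a vector, $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance. The number $\mathrm{cov}(A,A')$ is the least number of translates of $A'$ that cover $A$. Besides the Brunn–Minkowski inequality and the Chernoff and Hoeffding bounds, we use three published results.

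**(F1) Regular M-ellipsoids** (Pisier, 1989, Chapter 7). There is an absolute constant $C_0$ such that every origin-symmetric convex body $P\subset\mathbb R^d$ has a centered ellipsoid $D$ with
$$\max\{\mathrm{cov}(P,tD),\ \mathrm{cov}(D,tP)\}\le e^{C_0d/t}\quad\text{for all }t\ge1.$$

**(F2) Transportation inequality** (Talagrand, 1996; Bobkov and Ledoux, 2000). Let $\nu$ be the probability measure with density proportional to $e^{-\lambda|x|^2/2}$ on a convex body, where $\lambda>0$. Then $W_2(\nu',\nu)^2\le(2/\lambda)\,\mathrm{KL}(\nu'\|\nu)$ for every probability measure $\nu'$.

**(F3) Sharp Young inequality** (Beckner, 1975; Brascamp and Lieb, 1976). For $f_1,f_2,f_3\in L^{3/2}(\mathbb R^d)$,
$$\|f_1*f_2*f_3\|_\infty\le(\sqrt3/2)^d\,\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2}.$$

### B.1 Proof of Lemma 4.3

Set
$$t=\max\{1,(3C_0+5)/\xi\},\qquad R=2+4t^7,\qquad L=Rt,\qquad P=B/2.$$
The statement is invariant under invertible linear maps. We may therefore assume that the ellipsoid given by (F1) for $P$ is $D=\{x:|x|\le\sqrt d\}$.

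**Step 1: a strongly log-concave measure on $P$ with small density.** Let $\nu$ have density $Z^{-1}e^{-|x|^2/(2t^3)}\mathbf 1_P(x)$. This measure is even.

For any $z$, the set $P\cap tD$ contains the Minkowski average of $P\cap(z+tD)$ and its reflection in the origin. By Brunn–Minkowski, $\mathrm{vol}(P\cap(z+tD))\le\mathrm{vol}(P\cap tD)$. So (F1) gives $\mathrm{vol}(P\cap tD)\ge e^{-C_0d/t}\,\mathrm{vol}\,P$. On $tD$ we have $|x|^2/(2t^3)\le d/t$. Hence the density of $\nu$ is at most
$$Z^{-1}\le\frac{e^{(C_0+1)d/t}}{\mathrm{vol}\,P}.\tag{3}$$

**Step 2: an entropy bound after Gaussian smoothing.** Let $U$ be any random vector with values in $P$. Let $Y$ be an independent centered Gaussian vector with covariance $t^{-4}I$, and let $\phi$ be the density of $U+Y$. We claim that
$$-\int\phi\log\phi\le\log(4\,\mathrm{vol}\,P)+(C_0+2)d/t.\tag{4}$$

For integers $j\ge1$ put $Q_j=P+jt^{-2}D$. By (F1), $Q_j$ is covered by at most $e^{C_0d/t}$ translates of $(1+j/t)P$. Therefore
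$$\log\mathrm{vol}\,Q_j\le\log\mathrm{vol}\,P+(C_0+j)d/t.$$
Let $M$ be the least positive integer with $Y\in Mt^{-2}D$. Then $U+Y\in Q_M$ and $\mathbb EM\le1+t^2\,\mathbb E|Y|/\sqrt d\le2$.

The function $\psi=\sum_{j\ge1}2^{-j}\mathbf 1_{Q_j}/\mathrm{vol}\,Q_j$ is a probability density. Since $\mathrm{KL}(\phi\|\psi)\ge0$,
$$-\int\phi\log\phi\le-\mathbb E\log\psi(U+Y)\le\mathbb E\big[M\log2+\log\mathrm{vol}\,Q_M\big].$$
This proves (4).

**Step 3: counting nearly antipodal pairs.** Let $\gamma$ be the centered Gaussian density with covariance $2t^{-4}I$. For a Borel set $E$ define
$$\Lambda(E)=\int_{E\cap P}\int_{E\cap P}\gamma(u+v)\,du\,dv.$$
We claim that
$$\Lambda(E)\ge\tfrac14\,e^{-(3C_0+4)d/t}\,\mathrm{vol}(P)\,\nu(E)^R.\tag{5}$$

Assume $\sigma=\nu(E)>0$. Let $\nu_+$ and $\nu_-$ be $\nu$ conditioned on $E$ and on $-E$ respectively. As $\nu$ is even, both have relative entropy $\log(1/\sigma)$ with respect to $\nu$. By (F2) and the triangle inequality for $W_2$, they have a coupling $(U_+,U_-)$ with
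$$\mathbb E|U_+-U_-|^2\le8t^3\log(1/\sigma).$$

Let $\phi_\pm$ be the density of $U_\pm+Y$, with $Y$ independent of the coupling. Two Gaussians with covariance $t^{-4}I$ and means $u,u'$ have relative entropy $t^4|u-u'|^2/2$. Joint convexity of relative entropy then gives
$$\mathrm{KL}(\phi_+\|\phi_-)\le4t^7\log(1/\sigma).$$
Both densities are Gaussian convolutions of compactly supported measures, so the integrals below are finite. By Jensen's inequality and (4),
$$\begin{aligned}\log\int\phi_+\phi_-&\ge\int\phi_+\log\phi_-=\int\phi_+\log\phi_+-\mathrm{KL}(\phi_+\|\phi_-)\\&\ge-\log(4\,\mathrm{vol}\,P)-(C_0+2)d/t+4t^7\log\sigma.\end{aligned}$$

On the other hand, $\nu_-$ is the reflection of $\nu_+$, so
$$\int\phi_+\phi_-=\sigma^{-2}\int_E\int_E\gamma(u+v)\,d\nu(u)\,d\nu(v)\le\sigma^{-2}Z^{-2}\Lambda(E).$$
The last two displays and (3) give (5).

**Step 4: averaging over translates.** Write $m(A)=\int_A\int_A\mathbf 1_B(x-x')\,dx\,dx'$. If $x-z$ and $x'-z$ both lie in $P$, then $x-x'\in B$. Consequently
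$$\int_{\mathbb R^d}\Lambda(A-z)\,dz\le\int_A\int_A\mathbf 1_B(x-x')\int_{\mathbb R^d}\gamma(x+x'-2z)\,dz\,dx\,dx'=2^{-d}m(A).\tag{6}$$

The function $z\mapsto\nu(A-z)$ has integral $\mathrm{vol}\,A$ and vanishes outside $(L+\frac12)B$. Jensen's inequality and $L=Rt$ give
$$\int\nu(A-z)^R\,dz\ge\Big(1+\frac1{2L}\Big)^{-d(R-1)}\pi(A)^R\,\mathrm{vol}(LB)\ge e^{-d/t}\,\pi(A)^R\,\mathrm{vol}(LB).\tag{7}$$

Apply (5) to $E=A-z$ and integrate over $z$. Using (6), (7) and $2^d\,\mathrm{vol}\,P=\mathrm{vol}\,B$, we obtain
$$m(A)\ge\tfrac14\,e^{-(3C_0+5)d/t}\,\mathrm{vol}(B)\,\mathrm{vol}(LB)\,\pi(A)^R.$$
Dividing by $\mathrm{vol}(LB)^2$ proves the lemma. ∎

### B.2 Proof of Theorem 4.4

Let $B=\{x:\|x\|\le2\epsilon\}$ and $\xi=1/(20g)$. Take $R$, $L$ and $\pi$ from Lemma 4.3, and set
$$p=L^{-d},\qquad N_0=\lceil e^{2\xi d}/p\rceil,\qquad\rho=e^{-\xi d/(2R+2)},\qquad\lambda=\tfrac14e^{-\xi d}p\rho^R.$$
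Then
$$\lambda\rho N_0\ge\tfrac14e^{\xi d/2}.\tag{8}$$
Draw $X_1,\dots,X_{N_0}$ independently from $\pi$. They are almost surely distinct. Join two of them when their difference lies in $B$, that is, when their $\epsilon$-balls meet. All estimates below, as $d\to\infty$, are uniform in the norm and in $\epsilon$.

**Independent sets.** For a finite set $F\subset LB$ define the Borel sets
$$O_F=LB\setminus(F+B),\qquad A_F=\{x\in O_F:\ \pi((x+B)\cap O_F)\le\lambda\}.$$
Since $A_F\subseteq O_F$, we have $\mathbb P(X,X'\in A_F,\ X-X'\in B)\le\lambda$. Lemma 4.3 and the choice of $\lambda$ give $\pi(A_F)\le\rho$.

Let $I$ be an independent set of sample points. Start with $F=\emptyset$, and add to $F$ a point of $I\setminus(F\cup A_F)$ as long as one exists. By independence this point lies in $O_F$. It is not in $A_F$, so adding it lowers $\pi(O_F)$ by more than $\lambda$. The process therefore ends with $|F|\le1/\lambda$ and $I\subseteq F\cup A_F$.

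Now fix at most $1/\lambda$ indices, and condition on the corresponding set $F$ of sample points. Each other sample point falls in $A_F$ independently, with probability at most $\rho$. By the Chernoff bound, the probability that more than $2\rho N_0$ of them do so is at most $e^{-\rho N_0/3}$.

There are at most $(N_0+1)^{1/\lambda}$ such index sets, and $\log(N_0+1)=O_g(d)$. By (8) the union bound tends to zero. So with probability $1-o(1)$, every independent set has size at most
$$1/\lambda+2\rho N_0\le3\rho N_0.$$

**Short cycles.** Let $Z_1,Z_2,\dots$ be independent and uniform in $B$. By (F3), for every $w\in\mathbb R^d$,
$$\mathbb P(Z_1+Z_2+w\in B)=\frac{(\mathbf 1_B*\mathbf 1_B*\mathbf 1_B)(-w)}{(\mathrm{vol}\,B)^2}\le(\sqrt3/2)^d.$$
Fix $\ell\ge3$ distinct indices. Changing variables to successive differences, the probability that they form a cycle in the given order is at most
$$p^{\ell-1}\,\mathbb P(Z_1+\dots+Z_{\ell-1}\in B)\le p^{\ell-1}(\sqrt3/2)^d.$$
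Since $N_0p\le2e^{2\xi d}$, the expected number of cycles of length at most $g$ is at most
$$g\,2^gN_0\big(e^{1/10}\sqrt3/2\big)^d.$$
This is $o(N_0)$, because $e^{1/10}\sqrt3/2<0.96$. By Markov's inequality, with probability $1-o(1)$ there are at most $N_0/2$ such cycles.

**Conclusion.** For large $d$, fix a sample with both properties and delete one point from each cycle of length at most $g$. The remaining $N\ge N_0/2$ points have an intersection graph of girth greater than $g$. With $C'=1+\log L$, we have $e^d\le N\le e^{C'd}$. With $\beta=\xi/(4(R+1)C')$, the independence number is at most $6\rho N\le\sqrt\rho\,N\le N^{1-\beta}$. ∎

### B.3 Proof of Lemma 4.5

Put $\eta=\beta/2$ and $c=\eta^3/64$.

**Step 1: an expanding induced subgraph.** Choose a nonempty vertex set $V$ that minimizes $\alpha(G[V])/|V|^{1-\eta}$. Write $n=|V|$ and $\alpha=\alpha(G[V])$. Comparison with the whole graph gives $\alpha/n^{1-\eta}\le N^{-\eta}$. Hence
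$$\alpha\le n^{1-\eta},\qquad n\ge N^\eta,\qquad K\le n^{\eta^2/64}.$$
By taking $N_1$ large, we may assume that $n$ is large in terms of $\eta$. From now on we work in $G[V]$. We write $\mathcal N[A]$ for the set $A$ together with all its neighbors.

We claim that

$(\star)$ *every $A\subseteq V$ with $|A|=an$ contains a set $J$ with $|J|\le\alpha$ and $|\mathcal N[J]|\ge a^{1-\eta}n$.*

Indeed, let $J$ be a largest independent subset of $A$, and write $|V\setminus\mathcal N[J]|=bn$. By the choice of $V$, we have $|J|\ge\alpha a^{1-\eta}$. For the same reason, $V\setminus\mathcal N[J]$ contains an independent set of size at least $\alpha b^{1-\eta}\ge\alpha b$. The union of these two sets is independent. So $a^{1-\eta}+b\le1$, which proves $(\star)$.

**Step 2: random labels.** Put $m=n^{\eta/2}$ and $\tau=n^{-\eta/8}$. Note that $K^2\tau\le n^{-3\eta/32}$.

A *record* is a tuple $(F_1,\dots,F_K)$ of subsets of $V$, each of size at most $2n^{1-\eta/2}$. It determines the pairwise disjoint sets
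$$D_y=\Big\{v\in\mathcal N[F_y]\setminus\bigcup_{y'\ne y}\mathcal N[F_{y'}]:\ \big|\mathcal N[\{v\}]\setminus\mathcal N[F_y]\big|\le m\Big\},\qquad y\in[K].$$

Give the vertices of $V$ independent uniform labels in $[K]$, and let $V_y$ be the set with label $y$. For a fixed record, the sets $D_y$ do not depend on the labels. We show that with probability $1-o(1)$ all of the following hold.

- **(i)** $\big||V_y|-n/K\big|\le\tau n$ for every $y$.
- **(ii)** $\sum_y|D_y\cap V_y|\le\frac1K\sum_y|D_y|+\tau n$ for every record.
- **(iii)** $|\mathcal N[T]\cap V_y|\ge2|T|$ for every $y$ and every $T\subseteq V$ with $|T|\le n^{1-\eta/16}$.

By Hoeffding's inequality, (i) fails with probability at most $2Ke^{-2\tau^2n}=o(1)$.

For a fixed record, the left side of (ii) is binomial with $\sum_y|D_y|\le n$ trials and success probability $1/K$. By Hoeffding's inequality and a union bound over records, (ii) fails with probability at most
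$$(n+1)^{2Kn^{1-\eta/2}}\exp(-2n^{1-\eta/4})=o(1).$$

For (iii), fix $T$ of size $s$ with $1\le s\le n^{1-\eta/16}$. By $(\star)$, $|\mathcal N[T]|\ge s(n/s)^\eta\ge sn^{\eta^2/16}$. So $|\mathcal N[T]\cap V_y|$ is binomial with mean at least $sn^{\eta^2/32}\ge4s$. By the Chernoff bound, (iii) fails with probability at most
$$K\sum_{s\ge1}n^s\exp\big(-sn^{\eta^2/32}/8\big)=o(1).$$

Fix a labeling that satisfies (i)–(iii). Since $K\tau=o(1)$, all the $V_y$ are nonempty, and $|V_y|\le2|V_{y'}|$ for all $y,y'$.

**Step 3: a counterexample lies almost entirely in one class.** Suppose that sets $I_y\subseteq V_y$, with no edges between different ones, satisfy $\sum_y|I_y|/|V_y|>1$. By (i), $\sum_y|I_y|>n/K-\tau n$.

We build a record with $F_y\subseteq I_y$. Start with a maximal independent subset $F_y$ of $I_y$, so that $I_y\subseteq\mathcal N[F_y]$. Then, as long as some $v\in I_y$ has $|\mathcal N[\{v\}]\setminus\mathcal N[F_y]|>m$, add it to $F_y$. At the end,
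$$|F_y|\le\alpha+n/m\le2n^{1-\eta/2}.$$
For $y'\ne y$, the set $I_y$ is disjoint from $\mathcal N[F_{y'}]$. Therefore $I_y\subseteq D_y\cap V_y$.

Write $a_y=|D_y|/n$. Property (ii) gives
$$\sum_ya_y\ge1-2K\tau.\tag{9}$$
Choose $k$ with $a_k$ largest, so that $a_k\ge1/(2K)$. Apply $(\star)$ to $D_k$. Each vertex of the resulting set $J$ contributes at most $m$ vertices to $\mathcal N[J]\setminus\mathcal N[F_k]$. Hence
$$|\mathcal N[F_k]|\ge a_k^{1-\eta}n-m\alpha\ge(a_k^{1-\eta}-\tau)n.$$
The set $\mathcal N[F_k]$ is disjoint from every $D_y$ with $y\ne k$. So $a_k^{1-\eta}-\tau+\sum_{y\ne k}a_y\le1$, and (9) yields
$$a_k^{1-\eta}-a_k\le3K\tau.$$
For $0<a\le1$ we have $a^{-\eta}\ge1+\eta\log(1/a)\ge1+\eta(1-a)$. The left side above is thus at least $\eta a_k(1-a_k)$. It follows that
$$1-a_k\le6K^2\tau/\eta\le n^{-\eta/16}.$$
The set $T=\bigcup_{y\ne k}I_y$ is disjoint from $D_k$, so $|T|\le n^{1-\eta/16}$.

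**Step 4: a small change to a class does not help.** The set $I_k$ is disjoint from $\mathcal N[T]$. By (iii), $|I_k|\le|V_k|-2|T|$. Since $|V_y|\ge|V_k|/2$ for every $y$,
$$\sum_y\frac{|I_y|}{|V_y|}\le\frac{|V_k|-2|T|}{|V_k|}+\frac{2|T|}{|V_k|}=1.$$
This contradicts the assumption of Step 3. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take $\beta,C',d_0$ from Theorem 4.4, and then $c,N_1$ from Lemma 4.5. All of them depend only on $g$. Set
$$d_1=\big\lceil\max\{d_0,\ \log N_1,\ c^{-1}\log K\}\big\rceil.$$
Choose $C_g$ so that $C'd_1\le C_g\log K$ for all $K\ge2$. Since $C'\ge1$, the hypothesis on $d$ gives $d\ge d_1$.

Apply Theorem 4.4 in a $d_1$-dimensional subspace of $\mathbb R^d$, with the induced norm. We obtain $N$ points, with $\max\{N_1,K^{1/c}\}\le N\le K^{C_g}$. The graph $G$ that joins two of them at distance at most $2\epsilon$ has girth greater than $g$ and satisfies $\alpha(G)\le N^{1-\beta}$.

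Let $V_1,\dots,V_K$ be given by Lemma 4.5. Define $\mu$ by giving mass $1/(K|V_y|)$ to $(x,y)$ for each $y\in[K]$ and $x\in V_y$. Then c) holds. The conflict graph of $\mu$ is a subgraph of $G$, so b) holds.

The independent sets of the conflict graph are exactly the unions of the families $(I_y)$ considered in Lemma 4.5. Each therefore has mass at most $1/K$, and a whole class attains this value. Thus $\mathrm{IP}=1/K$.

The conflict graph has no triangle, so every hyperedge has size at most two. The constant vector $1/2$ is then a fractional packing, and $\mathrm{FP}\ge1/2$. By (1) and (2), $\mathrm{FP}\le\mathrm{IP}+1/2-1/K=1/2$. Now a) follows from (1). ∎

*Proof of Corollary 4.2.* The first inequality combines (2) and Corollary 3.2. For the second, let $K'=\min\{K,\lfloor e^{d/C_3}\rfloor\}$. If $K'=1$, then $2e^{-d/C_3}>1$ and there is nothing to prove. Otherwise, apply Theorem 4.1 with $g=3$, using only $K'$ of the labels. This gives
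$$\frac12-\mathrm{rg}^*\le\frac1{K'}\le\max\Big\{\frac1K,\ 2e^{-d/C_3}\Big\}.\qquad∎$$
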